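# On unimodality of robust spectral divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**: Autoregressive fitting by the Itakura–Saito divergence has a unique solution for every spectral density, but it is sensitive to outliers in the frequency domain. We ask whether a robust divergence, such as the spectral Rényi divergence, can keep this uniqueness, and we show that it cannot. A divergence built from the ratio of two spectra keeps it only if it grows at least like the square root of that ratio, and this rate is attained. For the spectral Rényi divergence, we find the exact peak height at which saddle points appear, which is the same for all model orders. For a correctly specified model and $n$ observations, we show that the stationary point is unique until an outlier reaches height of order $n^2$. Larger outliers create spurious local minimizers, whose number can be exponential in the order.

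## 1 Introduction

Autoregressive (AR) spectra are a basic tool in speech processing, geophysics and system identification. One reason is that fitting them is unambiguous. The Itakura–Saito divergence (Itakura and Saito, 1968) is convex in the reciprocal of the model spectrum. Its only stationary point is the Yule–Walker solution, whether or not the model is correct.

This fit is easily distorted by spectral peaks, which has motivated other members of the class of divergences studied by Taniguchi (1987). The spectral Rényi divergence resists such peaks (Zhang and Taniguchi, 1995; Kakizawa et al., 1998). Takabatake and Yano (2023) prove that any fixed number of its gradient steps is asymptotically unaffected by an outlier, provided that the iterates stay in a compact parameter set. They also observe numerically that the result hardly depends on the initial value, and leave the explanation open. Gillberg and Gustafsson (2026) derive a clipped score that is locally minimax. They guarantee only local convergence and use several starting points.

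We ask how robust a spectral divergence can be if its AR fit is to remain unambiguous. Covariance estimation suggests that there need be no conflict. M-estimators of an unrestricted scatter matrix can be unique and have bounded influence (Maronna, 1976; Kent and Tyler, 1991). For banded inverse covariances, which describe time-varying autoregressions, Zhang et al. (2013) give a convex formulation for power losses with exponent at least $1/2$. They conjecture from experiments that smaller exponents do no harm. Wald et al. (2019) exclude bad stationary points of robust population losses in correctly specified structured models. In time series, non-unique fits are familiar from misspecified models with a moving-average part (Kabaila, 1983).

For stationary autoregressions we obtain three results.

(i) Uniqueness forces the influence of a peak of height $z$ to grow at least like $\sqrt z$, and this rate is attained.

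(ii) For the spectral Rényi divergence, saddle points appear at an explicit peak height that does not depend on the order.

(iii) Under correct specification, the sample Rényi objective has one stationary point when an outlier is below $cn^2$. For orders at least two, it can have spurious local minimizers when the outlier is above $Cn^2$.

The first result applies to every bounded score, so no choice of tuning constant or clipping rule avoids it. The second shows that modest peaks suffice when the model is misspecified. The third explains, for AR models, the insensitivity to the initial value and finds where it ends. Beyond that point, the natural reweighting algorithm started from the Itakura–Saito estimate stays trapped forever.

Section 2 treats arbitrary spectral densities (Theorems 1 and 2). Section 3 treats contaminated periodograms (Theorems 3 and 4). Section 4 discusses the scope of the results, and the longer proofs are in the Appendices.

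## 2 Unimodality of spectral divergences

Write $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ and $\|f\|=\sup|f|$. Let $\mathcal S$ be the set of continuous, positive, even, $2\pi$-periodic functions.

For $p\ge1$, let $V_p$ be the space of real cosine polynomials of degree at most $p$. Let $\mathcal Q_p$ and $\overline{\mathcal Q}_p$ consist of its positive and its nonnegative members. The AR($p$) spectral densities are the functions $1/Q$ with $Q\in\mathcal Q_p$. By the Fejér–Riesz theorem, every nonzero $Q\in\overline{\mathcal Q}_p$ equals $|a(e^{i\omega})|^2$ for a real polynomial
$$a(\zeta)=a_0\prod_{j=1}^p(1-\lambda_j\zeta),\qquad a_0>0,\quad|\lambda_j|\le1 .$$
We call the $\lambda_j$ the *poles* of the fit $Q$. We have $Q\in\mathcal Q_p$ exactly when all poles lie in the open unit disc.

A *score* is a locally Lipschitz function $\psi$ on $(0,\infty)$ with the same sign as $x-1$. It defines
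$$K(x)=\int_1^x\psi(t)\,\frac{dt}t,\qquad D_K[S:\tilde S]=\langle K(S/\tilde S)\rangle .$$
The Itakura–Saito divergence $D_{\rm IS}$ has $\psi(x)=x-1$. The spectral Rényi divergence $D_\alpha$, $0<\alpha<1$, has
$$K(x)=\frac{\log\{\alpha+(1-\alpha)x\}}{1-\alpha}-\log x,\qquad \psi=w-1,\qquad w(x):=\frac{x}{\alpha+(1-\alpha)x}.\tag{1}$$

We study the objective $F_S(Q)=D_K[S:1/Q]$ on $\mathcal Q_p$. Put $h(x)=x\psi'(x)-\psi(x)$. The derivatives in a direction $P\in V_p$ are
$$F_S'(Q)[P]=\langle\psi(SQ)P/Q\rangle,\qquad F_S''(Q)[P]=\langle h(SQ)P^2/Q^2\rangle,$$
the second when $\psi$ is $C^1$. For the Rényi score, $h=1-(1-\alpha)w^2$.

We call $D_K$ *unimodal at order $p$* if, for every $S\in\mathcal S$, the function $F_S$ has exactly one stationary point in $\mathcal Q_p$ and this point is a global minimizer.

### 2.1 The square-root barrier

**Theorem 1** (Square-root barrier). *Suppose that $\psi(x)/\sqrt x$ is not strictly increasing on $(1,\infty)$, as is the case whenever $\liminf_{x\to\infty}K(x)/\sqrt x=0$. Then for every $p\ge1$ there is a smooth $S\in\mathcal S$ such that*

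*(i) $F_S$ has a stationary point that is not a global minimizer.*

*If $\psi$ is nondecreasing, then for the same $S$:*

*(ii) $F_S$ has at least two global minimizers in $\mathcal Q_p$;*

*(iii) every map that assigns to each $S'\in\mathcal S$ a global minimizer of $F_{S'}$ is discontinuous at $S$ in the uniform norm.*

The proof is in Appendix A. The theorem covers every spectral Rényi divergence and, after rescaling its argument, the clipped score of Gillberg and Gustafsson (2026). By (iii), a bounded monotone score makes the fit jump under arbitrarily small changes of some spectrum.

The rate $\sqrt x$ is attained. The argument is the spectral counterpart of the Cholesky parametrization of Zhang et al. (2013).

**Proposition 1** (Attainment). *Let $K(x)=\varphi(\sqrt x)-\ell\log x$, where $\ell>0$ and $\varphi$ is convex and strictly increasing. Then $D_K$ is unimodal at every order. In particular, this holds for $\psi(x)=\sqrt x-1$, that is, for $2D_{\rm IS}[S^{1/2}:\tilde S^{1/2}]$.*

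*Proof.* The score $\sqrt x\,\varphi'(\sqrt x)/2-\ell$ is increasing, so a minimizer exists by Lemma 1 in Appendix A. Extend $\varphi$ continuously to $0$. On real polynomials $a$ of degree at most $p$ with $a(0)>0$, the function
$$G(a)=\langle\varphi(\sqrt S\,|a|)\rangle-2\ell\log a(0)-\ell\langle\log S\rangle$$
is convex. By Jensen's formula, $G(a)=F_S(|a|^2)$ on the open set of $a$ without zeros in the closed disc. Hence a stationary point of $F_S$ gives a minimizer of $G$, and so minimizes $F_S$.

If $a$ and $b$ are two such minimizers, equality in the convexity inequality gives $a(0)=b(0)$ and $|a+b|=|a|+|b|$ on the circle. Then $a/b$ is analytic in the closed disc and real on the circle, so $a=b$. ∎

For the usual families, the growth rate decides the question completely.

**Corollary 1.** *Suppose that $\rho(u)=K(e^u)$ is $C^3$ and that $\rho''$ is positive and log-concave. For any $p\ge1$, the divergence $D_K$ is unimodal at order $p$ if and only if $\liminf_{x\to\infty}K(x)/\sqrt x>0$.*

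*Proof.* Necessity is Theorem 1. If $\rho'''/\rho''<1/2$ at some point, log-concavity gives $K(x)=O(x^\beta)$ as $x\to\infty$ for some $\beta\in(0,1/2)$. So the growth condition implies $\rho'''\ge\rho''/2$ everywhere. Then $\ell=-\rho'(-\infty)$ is finite and positive, and integration gives $\rho''\ge(\rho'+\ell)/2>0$. This says that $\varphi(t)=\rho(2\log t)+2\ell\log t$ is convex and strictly increasing. ∎

**Remark 1** (Power scores). The score $(x^\beta-1)/\beta$ gives a unimodal divergence exactly when $\beta\ge1/2$. The limit $\beta=0$ is the log-spectral distance. After passing to reciprocals, $\beta=-1$ is Gaussian moving-average fitting.

### 2.2 Critical peak height for the spectral Rényi divergence

Put $\Lambda(r)=r+\pi^{-1}\sin\pi r$. The function $\Lambda(r)/r^2$ decreases strictly on $(0,1]$, so the equation $(1-\alpha)\Lambda(r)=r^2$ has a unique root $r_\alpha\in(1-\alpha,1)$. Define
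$$b_\alpha=\frac{\alpha}{r_\alpha+\alpha-1},\qquad\text{so that}\quad w(b_\alpha)=\frac1{r_\alpha}.$$

**Theorem 2** (Exact peak height). *Consider the spectral Rényi divergence and any $p\ge1$.*

*(i) If $S\in\mathcal S$ and $Q$ is a stationary point of $F_S$ with $\|SQ\|<b_\alpha$, then the Hessian at $Q$ is positive definite.*

*(ii) For every $b>b_\alpha$, there are a smooth $S\in\mathcal S$ and a stationary point $Q$ with $\|SQ\|\le b$ that is not a local minimizer. Conclusions (ii) and (iii) of Theorem 1 hold for this $S$.*

The proof, in Appendix B, uses a conformal map onto a strip, a device familiar from Markov's moment problem (Akhiezer and Krein, 1962). For $\alpha=0.5$, $0.75$ and $0.9$, the values of $b_\alpha$ are about $2.6$, $4.2$ and $9.6$.

## 3 Optimization landscapes

We now fix the Rényi score (1) and assume that the model is correct.

**Assumption 1.** The series is a zero-mean stationary Gaussian process with spectral density $S_0=1/Q_0$, where $Q_0\in\mathcal Q_p$.

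Let $\Omega_n$ be the $n$ Fourier frequencies in $(-\pi,\pi]$, and let $\langle\cdot\rangle_n$ denote the average over them. Let $I_n(\omega)=(2\pi n)^{-1}|\sum_{t=1}^nX_te^{-it\omega}|^2$ be the periodogram. For a positive function $J$ on $\Omega_n$, regarded as a contaminated periodogram, the sample objective is
$$F_J(Q)=D_\alpha^{(n)}[J:1/Q]=\langle K(JQ)\rangle_n,\qquad Q\in\overline{\mathcal Q}_p,$$
with $K(0)=\infty$. We use the closed cone so that traps on the boundary of the stationarity region are counted. A point $Q$ is *stationary* if $F_J(Q)<\infty$ and $F_J'(Q)[P-Q]\ge0$ for all $P\in\overline{\mathcal Q}_p$.

Let $\mathcal E$ be a standard exponential variable, let $\kappa$ solve $\mathbb E\psi(\kappa\mathcal E)=0$, and put $Q_*=\kappa Q_0$. Thus $Q_*$ has the true AR coefficients and differs from $Q_0$ by a known factor. We measure contamination by
$$\Delta=|\sqrt J-\sqrt{I_n}|,\qquad d_n(J)=\langle\Delta\rangle_n,\qquad e_n(J)=\langle\min(1,\Delta)\rangle_n .$$

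### 3.1 A single stationary point under moderate outliers

**Theorem 3** (Global uniqueness). *Under Assumption 1, there are $c,C>0$ such that the following holds with probability tending to one. For every $J$ with $d_n(J)\le c$, the objective $F_J$ has exactly one stationary point $\hat Q$ in $\overline{\mathcal Q}_p$. This point is the global minimizer, and*
$$\|\hat Q-Q_*\|\le C\,e_n(J)+o_P(1),$$
*where the $o_P(1)$ term does not depend on $J$.*

The proof is in Appendix C. Raising $k$ ordinates by at most $z$ gives $d_n(J)\le k\sqrt z/n$. So the theorem allows heights up to $(cn/k)^2$, at frequencies that may depend on the data.

### 3.2 Spurious local minimizers under large outliers

Fix $0<\nu_1<\dots<\nu_k<\pi$ and frequencies $\omega_j\in\Omega_n$ with $\omega_j\to\nu_j$. As in Takabatake and Yano (2023), but with $k$ outliers, let
$$J=I_n+\sum_{j=1}^kz_j\mathbf 1_{\{\pm\omega_j\}}.\tag{2}$$

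**Theorem 4** (Spurious local minimizers). *Under Assumption 1, there are $c,C>0$ such that the following holds with probability tending to one, for all $z_1,\dots,z_k\ge Cn^2$.*

*(i) For every $T\subset\{1,\dots,k\}$ with $2|T|\le p$, the objective $F_J$ has a local minimizer $\hat Q_T$ on $\overline{\mathcal Q}_p$. It has a pole within $1/n$ of $e^{i\omega_j}$ for each $j\in T$, and $\hat Q_T(\omega_j)\ge c$ for each $j\notin T$.*

*(ii) If also $\max_j\log z_j\le cn$, then $\hat Q_\emptyset$ is the only global minimizer.*

*Moreover, $\hat Q_\emptyset\to Q_*$ in probability, uniformly in the $z_j$.*

The proof is in Appendix D. When $p\ge2k$, there are at least $2^k$ local minimizers. For one outlier and $p\ge2$, Theorems 3 and 4 show that uniqueness ends at heights of order exactly $n^2$. The spurious minimizers leave every compact subset of $\mathcal Q_p$ as $n$ grows, so the stability theorem of Takabatake and Yano (2023) does not see them.

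A natural algorithm does get trapped. Proposition 1 of Takabatake and Yano (2023) states that
$$F_J(Q)=\min_{J'>0}\Big\{\frac{\alpha}{1-\alpha}D^{(n)}_{\rm IS}[J':J]+D^{(n)}_{\rm IS}[J':1/Q]\Big\},\tag{3}$$
with the minimum at $J'=\{\alpha/J+(1-\alpha)Q\}^{-1}$. Alternating minimization from $J^{(0)}=J$ gives
$$Q^{(m)}=\operatorname*{argmin}_{Q\in\overline{\mathcal Q}_p}D^{(n)}_{\rm IS}[J^{(m)}:1/Q],\qquad J^{(m+1)}=\{\alpha/J+(1-\alpha)Q^{(m)}\}^{-1}.$$
This is a descent method for $F_J$ that starts at the Itakura–Saito estimate.

**Proposition 2** (Trapping of the Itakura–Saito start). *Under Assumption 1, let $p\ge2$, $k=1$ and $z_1/n^2\to\infty$ in (2). With probability tending to one, every iterate $Q^{(m)}$, $m\ge0$, has a pole within $1/n$ of $e^{i\omega_1}$.*

The proof is in Appendix E.

**Remark 2** (The two square roots). On the grid, the square-root divergence leads to the objective $2\langle\sqrt J|a|\rangle_n-2\log a(0)$, which is convex for every $J$. Contamination changes it by at most $2\|a\|\,d_n(J)$. So one quantity controls both the perturbation of this convex objective and the range in which the Rényi objective is guaranteed one stationary point.

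## 4 Discussions

We close with three points on the scope of the results.

First, the barrier concerns averages of a function of the spectral ratio. These divergences are unchanged when both series pass through the same filter. Criteria that give up this invariance, for example through data-dependent weights, are not covered.

Second, the exponent $1/2$ is sharp over all scores, but the classification in Corollary 1 uses log-concavity. Outside that class, we do not claim that the necessary condition of Theorem 1 is sufficient.

Third, Theorems 3 and 4 identify the order $n^2$ for fixed $p$. They do not identify the critical constant or its dependence on $p$.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *If $\psi$ is nondecreasing and $S\in\mathcal S$, then $F_S$ attains its infimum in $\mathcal Q_p$.*

*Proof.* Here $K\ge0$, and $K(x)\to\infty$ as $x\to0$ or $x\to\infty$. By Fatou's lemma, $F_S$ is lower semicontinuous on $\overline{\mathcal Q}_p$. If $\|Q_j\|\to\infty$, a subsequence of $Q_j/\|Q_j\|$ converges to a nonzero polynomial, and $F_S(Q_j)\to\infty$ along it. Hence there is a minimizer $Q\in\overline{\mathcal Q}_p$.

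Suppose that $Q$ has a zero. For $0<t\le1$,
$$\frac d{dt}F_S(Q+t)=\Big\langle\frac{\psi(S(Q+t))}{Q+t}\Big\rangle .$$
The integrand is uniformly bounded above. Near the zero and for small $t$, it is at most $\psi(1/2)/(Q+t)$. Since $1/Q$ is not integrable there, the derivative tends to $-\infty$ as $t\downarrow0$. Also $F_S(Q+t)\to F_S(Q)$ by dominated convergence. This contradicts minimality. ∎

**Step 1: two levels.** By the hypothesis, there is a point of differentiability $x>1$ with $x\psi'(x)\le\psi(x)/2$. Put $A=\psi(x)$, so that $h(x)\le-A/2$.

There is also a point of differentiability $y\in(0,1)$ with $y\psi'(y)<\psi(y)^2/(2A)$. Otherwise $(-1/\psi)'(y)\ge1/(2Ay)$ almost everywhere on $(0,1)$. Integration would then give
$$-\frac1{\psi(1/2)}\ \ge\ -\frac1{\psi(1/2)}+\frac1{\psi(y)}\ \ge\ \frac1{2A}\log\frac1{2y}\qquad(0<y<1/2),$$
which fails as $y\to0$. Put $B=-\psi(y)$, so that $h(y)<B+B^2/(2A)$.

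Let $r=B/(A+B)$. The inequality $\sin\pi r\ge\pi r(1-r)$ gives $1-\Lambda(r)\le(1-r)^2$, and hence
$$\frac{\Lambda(r)}{1-\Lambda(r)}\ge\frac{B(2A+B)}{A^2}.$$
We conclude that
$$r\psi(x)+(1-r)\psi(y)=0,\qquad \Lambda(r)h(x)+\{1-\Lambda(r)\}h(y)<0.\tag{4}$$

**Step 2: proof of (i).** Let $q$ be the power of two with $q\le p<2q$. Let $S^\circ$ equal $x$ on $E=\{\omega:\cos2q\omega\ge\cos\pi r\}$ and $y$ elsewhere. We have $\langle\mathbf 1_E\rangle=r$ and $\langle2\,\mathbf 1_E\cos^2q\omega\rangle=\Lambda(r)$.

The function $\psi(S^\circ)$ has mean zero and period $\pi/q$, so it is orthogonal to $V_p$. Taylor expansion of $K$ at $x$ and $y$ gives
$$F_{S^\circ}(1+t\cos q\omega)-F_{S^\circ}(1)=\frac{t^2}4\big[\Lambda(r)h(x)+\{1-\Lambda(r)\}h(y)\big]+o(t^2).$$
Fix a small $t$ for which this is negative.

To smooth $S^\circ$, take a smooth $\tau:\mathbb R\to[y,x]$ that equals $y$ on $(-\infty,-1]$ and $x$ on $[1,\infty)$. Put
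$$S(\omega)=\tau\big((\cos2q\omega-\cos\pi r')/\varepsilon\big).$$
For fixed small $\eta$ and all small $\varepsilon$, the mean $\langle\psi(S)\rangle$ has opposite signs at $r'=r\pm\eta$. Choose $r'$ between them so that it vanishes. Then $Q=1$ is stationary for $F_S$, again by periodicity. If $\eta$ and $\varepsilon$ are small, bounded convergence gives $F_S(1+t\cos q\omega)<F_S(1)$.

**Step 3: proof of (ii).** A minimizer $Q$ exists by Lemma 1. Suppose that it is unique.

Assume that $Q$ has period $2\pi/m$, where $m\le q$ is a power of two. This holds for $m=1$. Then $Q(\cdot+\pi/m)$ is even and lies in $\mathcal Q_p$. It is also a minimizer, because $\pi/m$ is a period of $S$. By uniqueness, $Q$ has period $\pi/m$.

By induction, $Q$ has period $\pi/q$, and so it is constant because $2q>p$. But $u\mapsto F_S(e^u)$ is convex and stationary at $0$. So no constant does better than $Q=1$, which is not a minimizer. This is a contradiction.

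**Step 4: proof of (iii).** Let $Q_1\ne Q_2$ be minimizers, and put $g=\psi(SQ_1)-\psi(SQ_2)$.

We first show that $g\not\equiv0$. Suppose that $g\equiv0$. If $\psi(SQ_1)\equiv0$, then $Q_1=Q_2=1/S$. Otherwise $\psi(SQ_1)$, which has mean zero, takes all values in an interval. All but countably many of them have a single preimage under $\psi$. So $Q_1=Q_2$ at infinitely many points. Both cases contradict $Q_1\ne Q_2$.

Put $L(Q)=\langle g\,\psi(SQ)\rangle$ and $S_\varepsilon=Se^{\varepsilon g}$. Then $F_{S_\varepsilon}=F_S+\varepsilon L+O(\varepsilon^2)$ locally uniformly on $\mathcal Q_p$. Suppose that minimizers $\hat Q_\varepsilon$ of $F_{S_\varepsilon}$ converge to $\hat Q_0$ as $\varepsilon\to0$. Comparing $\hat Q_\varepsilon$ with $Q_j$ gives $\varepsilon L(\hat Q_0)\le\varepsilon L(Q_j)+o(\varepsilon)$ for both signs of $\varepsilon$. Hence $L(Q_1)=L(\hat Q_0)=L(Q_2)$. This contradicts $L(Q_1)-L(Q_2)=\langle g^2\rangle>0$. ∎

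## Appendix B. Proof of Theorem 2

**Proof of (i).** Choose $b\in(1,b_\alpha)$ with $\|SQ\|<b$. Put $r=1/w(b)\in(r_\alpha,1)$ and $\chi=r\,w(SQ)$, so that $0<\chi<1$. Let $v=P/Q$ with $0\ne P\in V_p$. We claim that
$$\langle\chi v^2\rangle\le\Lambda(r)\langle v^2\rangle.\tag{5}$$
Since $\chi^2\le\chi$ and $r>r_\alpha$, the claim gives
$$F_S''(Q)[P]=\Big\langle\Big(1-\frac{1-\alpha}{r^2}\chi^2\Big)v^2\Big\rangle\ge\Big(1-\frac{(1-\alpha)\Lambda(r)}{r^2}\Big)\langle v^2\rangle>0 .$$

To prove (5), write $Q=|a|^2$ and $\zeta=e^{i\omega}$, and let $H^2$ be the Hardy space of the disc. The function $\Theta(\zeta)=\zeta^{p+1}a(1/\zeta)/a(\zeta)$ is a finite Blaschke product with $\Theta(0)=0$. The function $\Theta v=\zeta^{p+1}P/a^2$ is analytic in the closed disc and vanishes at $0$. Therefore
$$\langle\Theta^2f\,v^2\rangle=0\qquad\text{for all }f\in H^2.\tag{6}$$

By stationarity and evenness, the Fourier coefficients of $(\chi-r)/Q$ of orders $-p,\dots,p$ vanish. So this function equals $\operatorname{Re}(\zeta^{p+1}u)$ for some $u\in H^2$. Then $\Phi=r+\Theta a^2u\in H^2$ has real part $\chi$ on the circle. It therefore maps the disc into the strip $0<\operatorname{Re}<1$.

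Let $\sigma$ map the disc conformally onto this strip, with $\sigma(0)=r$. Then $|\sigma'(0)|=(2/\pi)\sin\pi r$. The self-map $\sigma^{-1}\circ\Phi$ of the disc vanishes at the zeros of $\Theta$, with multiplicity. So it equals $\Theta g$ with $g$ analytic and $|g|\le1$. It follows that $\Phi-r-\sigma'(0)\Theta g\in\Theta^2H^2$, and (6) gives
$$\langle\chi v^2\rangle=r\langle v^2\rangle+\operatorname{Re}\{\sigma'(0)\langle\Theta g\,v^2\rangle\}.$$
For complex $t$ with $|t|<1$, (6) also gives
$$0\le\Big\langle v^2\operatorname{Re}\frac{1+t\Theta g}{1-t\Theta g}\Big\rangle=\langle v^2\rangle+2\operatorname{Re}\{t\langle\Theta g\,v^2\rangle\}.$$
Hence $|\langle\Theta g\,v^2\rangle|\le\langle v^2\rangle/2$, which proves (5).

**Proof of (ii).** Take $x=b$, and for $y<1$ define $r$ by the equation in (4). As $y\to0$, we have $r\to r_0:=1/w(b)<r_\alpha$ and $h(y)\to1$. The left side of the inequality in (4) thus tends to $1-(1-\alpha)\Lambda(r_0)/r_0^2<0$.

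So (4) holds for small $y$, and Steps 2–4 of Appendix A apply, with $\|S\|\le b$. Since $h$ is continuous, $F_S''(1)[\cos q\omega]$ remains negative after the smoothing. ∎

## Appendix C. Proof of Theorem 3

From now on, we work for large $n$ on events whose probability tends to one. By Parseval's identity and ergodicity, we may assume that $\langle I_n\rangle_n\le M:=\langle S_0\rangle+1$. Write $\bar f(x)=\mathbb Ef(x\mathcal E)$.

**Lemma 2.** *Let $f\in\{w,\psi,h\}$. Let $\mathcal K\subset\overline{\mathcal Q}_p$ be compact, and let $g$ be continuous on $\mathcal K\times[-\pi,\pi]$. Then*
$$\sup_{Q\in\mathcal K}\big|\langle f(JQ)g\rangle_n-\langle\bar f(S_0Q)g\rangle\big|\le C\,e_n(J)+o_P(1),$$
*where the $o_P(1)$ term does not depend on $J$.*

*Proof.* The function $f$ is bounded, and it is Lipschitz both in $x$ and in $\sqrt x$. So replacing $J$ by $I_n$ costs at most $Ce_n(J)$.

Theorem 10.3.1 of Brockwell and Davis (1991) gives $I_n(\omega)=S_0(\omega)\mathcal E_\omega+R_n(\omega)$ with $\max_{\omega\in\Omega_n}\mathbb E|R_n(\omega)|\to0$. Here $\mathcal E_\omega$ is the normalized periodogram of the innovations. By Gaussianity, these variables are independent standard exponentials for $\omega\in\Omega_n\cap(0,\pi)$. Chebyshev's inequality and Riemann sums give convergence for each $Q$. The bound $\langle|f(I_nQ)-f(I_nQ')|\rangle_n\le CM\|Q-Q'\|$ makes it uniform. ∎

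**Lemma 3.** *Let $Q\in\overline{\mathcal Q}_p$ satisfy $\|Q\|\le R$ and $s:=\min_{\Omega_n}\sqrt Q>0$. Then $\sqrt Q$ is $p\sqrt R$-Lipschitz, and $\langle1/Q\rangle_n\ge(8\pi p\sqrt R\,s)^{-1}$.*

*Proof.* The first claim is Bernstein's inequality for the factor $a$. Consider the arc of length $s/(p\sqrt R)\le1$ that starts at a minimizing grid point. It contains at least $ns/(2\pi p\sqrt R)$ grid points, and $Q\le4s^2$ on it. ∎

**Step 1: large $Q$.** For $P\in\overline{\mathcal Q}_p$ with $\|P\|=1$, the mean $\langle\bar\psi(RS_0P)\rangle$ increases to $\alpha/(1-\alpha)$ as $R\to\infty$. The convergence is uniform by Dini's theorem. By Lemma 2 and the monotonicity of $\psi$, there are $R,\delta_0>0$ such that, whenever $e_n(J)$ is small enough,
$$\langle\psi(JQ)\rangle_n\ge\delta_0\qquad\text{for all }Q\in\overline{\mathcal Q}_p\text{ with }\|Q\|\ge R.\tag{7}$$
The left side is $F_J'(Q)[Q]$. So every stationary point has $\|Q\|<R$, and $F_J$ attains its infimum.

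**Step 2: $Q$ near the boundary.** Let $\|Q\|\le R$ and $s=\min_{\Omega_n}\sqrt Q>0$. The function $w$ is increasing and subadditive, and $w(x)\le L\min(x,\sqrt x)$ for a constant $L$. Since $J\le2I_n+2\Delta^2$, we have
$$w(JQ)\le2LI_nQ+2L\Delta\sqrt Q.$$
With $c_1=(8\pi p\sqrt R)^{-1}$, Lemma 3 gives
$$F_J'(Q)[1]=\Big\langle\frac{w(JQ)-1}Q\Big\rangle_n\le2LM+\frac{2L\,d_n(J)-c_1}s .$$
Let $d_n(J)\le c_1/(4L)$. Then the right side is negative for $s<s_0:=c_1/(4LM)$. By the Lipschitz bound in Lemma 3, all stationary points therefore lie in the compact set
$$\mathcal K=\{Q\in V_p:\ s_0^2/4\le Q\le R\}\subset\mathcal Q_p.$$

**Step 3: the interior.** Let $\bar F(Q)=\langle\bar K(S_0Q)\rangle$. As in the population argument of Wald et al. (2019), we differentiate along the segment to the truth. The function $\bar\psi$ is strictly increasing and vanishes at $\kappa$. So $\bar F'(Q_*)=0$ and
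$$\bar F'(Q)[Q-Q_*]=\big\langle\bar\psi(\kappa Q/Q_*)\,(1-Q_*/Q)\big\rangle>0\qquad(Q\in\mathcal Q_p,\ Q\ne Q_*).\tag{8}$$
Moreover, $\bar h(\kappa)=\mathbb E[\kappa\mathcal E\psi'(\kappa\mathcal E)]>0$. So $\bar F''$ is positive definite on a closed ball $U\subset\mathcal Q_p$ centered at $Q_*$.

By Lemma 2, the gradients and Hessians of $F_J$ and $\bar F$ differ by at most $Ce_n(J)+o_P(1)$ on $\mathcal K\cup U$. Recall that $e_n\le d_n$. For small $c$, inequality (8) then excludes stationary points in $\mathcal K\setminus\operatorname{int}U$, and $F_J$ is uniformly strongly convex on $U$. Hence the global minimizer $\hat Q$ is the only stationary point.

Strong convexity bounds $\|\hat Q-Q_*\|$ by a constant times the norm of $F_J'(Q_*)$. This norm is at most $Ce_n(J)+o_P(1)$. ∎

## Appendix D. Proof of Theorem 4

Here $e_n(J)\le2k/n$ for all heights. So (7), the strong convexity on $U$, and the convergence of gradients on compact subsets of $\mathcal Q_p$ all hold uniformly in the $z_j$.

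Put $\zeta_j=e^{i\omega_j}$ and $P_\lambda(\omega)=|1-\lambda e^{i\omega}|^2|1-\bar\lambda e^{i\omega}|^2$. We minimize $F_J(\Pi H)$, where $\Pi=\prod_{j\in T}P_{\lambda_j}\le4^p$, over the compact set
$$|\lambda_j|\le1,\quad|\lambda_j-\zeta_j|\le\varepsilon/n\quad(j\in T),\qquad H\in V_{p-2|T|},\quad\mu\le H\le R'.\tag{9}$$
The constants $R'>1$, $\mu<1$, $\varepsilon<1$ and $C$ will be chosen in this order. The minimum is finite, as the choice $\lambda_j=(1-\varepsilon/n)\zeta_j$, $H=1$ shows. Let $Q=\Pi H$ attain it, and set $\hat Q_T=Q$.

**Step 1: the constraints on $H$ are inactive.** By compactness, $\|\Pi H\|/\|H\|$ is bounded below by a positive constant over all $|\lambda_j|\le1$ and $H\ne0$. Choose $R'$ so that $\|H\|=R'$ implies $\|\Pi H\|\ge R$.

Suppose that $\min H=\mu$. Moving $H$ toward the constant $1$ is feasible. Use $w(x)\le x/\alpha$ away from the outliers, the boundedness of $w$ at the outliers, and Lemma 3 for $H$. This gives
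$$F_J'(Q)[\Pi(1-H)]\le\Big\langle\frac{w(JQ)}H\Big\rangle_n-\Big\langle\frac1H\Big\rangle_n+1\le\frac{4^pM}\alpha+O\Big(\frac1{n\mu}\Big)-\frac1{16\pi p\sqrt{R'\mu}}+1 .$$
For a small fixed $\mu$ this is negative, which contradicts minimality. So $\min H>\mu$. Shrinking $H$ is then feasible, and (7) excludes $\max H=R'$.

**Step 2: the constraints $|\lambda_j-\zeta_j|\le\varepsilon/n$ are inactive.** Fix $j\in T$. Since $F_J(Q)<\infty$, we have $\lambda_j=\zeta_j(1+\eta)$ with $0<|\eta|\le\varepsilon/n$. The path $\lambda(t)=\zeta_j(1+t\eta)$, $0\le t\le1$, is feasible. Put $u=\partial_t\log P_{\lambda(t)}|_{t=1}$. Minimality gives
$$\sum_{\Omega_n}w(JQ)\,u\le\sum_{\Omega_n}u.\tag{10}$$

For the right side, the identity $\prod_{\Omega_n}(1-\lambda e^{i\omega})=1-\lambda^n$ yields
$$\sum_{\Omega_n}u=4\operatorname{Re}\frac{n\eta(1+\eta)^{n-1}}{(1+\eta)^n-1}=4+O(\varepsilon).$$

The left side has three kinds of terms.

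- At $\pm\omega_j$, we have $P_\lambda=|1-\lambda\zeta_j|^2|\lambda-\zeta_j|^2$. The first factor is bounded below because $\nu_j\in(0,\pi)$. So $u=2+O(\varepsilon/n)$.
- At the other outliers, $u=O(\varepsilon/n)$ and $w$ is bounded.
- At the remaining frequencies, $w(JQ)|u|\le\alpha^{-1}I_n|\partial_tQ|=O(I_n\varepsilon/n)$. These terms sum to $O(\varepsilon)$.

So (10) implies
$$w\big(J(\omega_j)Q(\omega_j)\big)\le1+O(\varepsilon).\tag{11}$$
Since $w(2)>1$, a small $\varepsilon$ gives $z_jQ(\omega_j)<2$. On the other hand, $Q(\omega_j)\ge c_2\mu|\lambda_j-\zeta_j|^2$ for a constant $c_2>0$, because the points $e^{\pm i\nu_l}$ are distinct. If $C\ge2/(c_2\mu\varepsilon^2)$, it follows that $|\lambda_j-\zeta_j|<\varepsilon/n$.

**Step 3: proof of (i).** Let $Q'\in\overline{\mathcal Q}_p$ tend to $Q$, and regard both as Laurent polynomials in $e^{i\omega}$. By Hurwitz's theorem, $Q'$ has zeros $\lambda_j'\to\lambda_j$ for $j\in T$.

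The zeros of $Q'$ are symmetric under conjugation and under reflection in the circle, so we may take $|\lambda_j'|\le1$. Zeros on the circle have even multiplicity. Hence $\prod_{j\in T}P_{\lambda_j'}$ divides $Q'$, and the quotient tends to $H$. By Steps 1 and 2, $Q'$ eventually has a representation satisfying (9). So $Q$ is a local minimizer on $\overline{\mathcal Q}_p$. For $j\notin T$, the value $Q(\omega_j)\ge\mu\,\Pi(\omega_j)$ is bounded below.

When $T=\emptyset$, the point $Q$ is an interior stationary point in a fixed compact subset of $\mathcal Q_p$. The convergence of gradients and (8) give $\hat Q_\emptyset\to Q_*$.

**Step 4: proof of (ii).** By strong convexity, $\hat Q_\emptyset$ is the unique minimizer on $U$. By (7), it remains to consider $Q\notin U$ with $\|Q\|\le R$.

Put $Q_t=(1-t)Q_*+tQ$. By (8), $\bar F(Q_t)$ increases on $[0,1)$. By compactness, $\bar F(Q_{1/2})-\bar F(Q_*)\ge3\delta$ for some $\delta>0$ independent of $Q$. For fixed $\eta\in(0,1/2)$, the points $Q_t$ with $t\le1-\eta$ lie in a fixed compact subset of $\mathcal Q_p$. Integrating gradients therefore gives
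$$F_J(Q_{1-\eta})-F_J(Q_*)\ge2\delta .$$
Next, (1) and the bounds $(1-\eta)Q\le Q_{1-\eta}\le Q+\eta Q_*$ give
$$F_J(Q_{1-\eta})-F_J(Q)\le-\log(1-\eta)+\frac{\langle\log(1+\eta JQ_*/\alpha)\rangle_n}{1-\alpha}=O(\eta)+O\Big(\frac{\max_j\log z_j}n\Big).$$
For small $\eta$ and $c$, this is at most $\delta$. Hence $F_J(Q)\ge F_J(Q_*)+\delta$. ∎

## Appendix E. Proof of Proposition 2

Write $z=z_1$. For $n>2p$, each Itakura–Saito objective is strictly convex and coercive on $\overline{\mathcal Q}_p$. So the iterates are well defined, and each is the only local minimizer of its objective with finite value.

**Step 1: the iterates are bounded.** By (3),
$$F_J(Q^{(m)})\le F_J(Q^{(0)})\le\min_QD^{(n)}_{\rm IS}[J:1/Q].$$
Take $Q=P_\lambda$ with $\lambda=(1-z^{-1/2})\zeta_1$. Then $zQ(\omega_1)\le4$ and $\sum_{\Omega_n}\log Q=4\log(1-|\lambda|^n)\ge-2\log z$. So the minimum is at most $16M+8/n+\langle\log^-I_n\rangle_n$.

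Each $I_n(\omega)$ is a sum of two squared centered Gaussian variables with total variance at least $\min S_0$. Hence $\mathbb E\log^-I_n(\omega)$ is uniformly bounded, and the minimum is $O_P(1)$.

By (7), $F_J(Q)\ge\delta_0\log(\|Q\|/R)$. So, outside an event of arbitrarily small probability, $\sup_m\|Q^{(m)}\|\le R_0$ for a constant $R_0$. On that event $J^{(m)}\ge\alpha\,w(R_0I_n)/R_0$ for all $m$. Lemma 2 and the definition of $J^{(m)}$ then give, for a constant $c_3>0$,
$$\langle J^{(m)}Q\rangle_n\ge c_3\|Q\|\quad(Q\in\overline{\mathcal Q}_p),\qquad J^{(m)}\le I_n/\alpha\quad\text{off }\pm\omega_1.\tag{12}$$

**Step 2: one fit.** Choose $\delta\in(0,1)$ with $\theta:=(1-\alpha)(1+\delta)<1$. Minimize $D^{(n)}_{\rm IS}[J^{(m)}:1/Q]$ over (9) with $T=\{1\}$. The derivatives are those of Appendix D, with $w(JQ)$ replaced by $J^{(m)}Q$. Using (12), choose $R'$ so that $\|H\|=R'$ implies $\langle J^{(m)}\Pi H\rangle_n>1$. This replaces (7).

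The derivation of (11) used neither Step 1 of Appendix D nor the boundedness of $w$ at $\pm\omega_1$. By (12) it applies here, and for small $\varepsilon$ it gives
$$J^{(m)}(\omega_1)\,Q(\omega_1)\le1+\delta.\tag{13}$$
This bounds the terms at $\pm\omega_1$, so Step 1 of Appendix D shows that the constraints on $H$ are inactive.

Suppose that $J^{(m)}(\omega_1)\ge C'n^2$, where $C'=2/(c_2\mu\varepsilon^2)$. Then (13) also gives $|\lambda_1-\zeta_1|<\varepsilon/n$. By Step 3 of Appendix D, $Q$ is a local minimizer, and so $Q=Q^{(m)}$. None of the constants depends on $m$.

**Step 3: induction.** For large $n$ we have $(1-\theta)z\ge C'n^2$. Suppose that $J^{(m)}(\omega_1)\ge(1-\theta)z$, as holds for $m=0$. By Step 2, $Q^{(m)}$ has the asserted pole, and (13) gives
$$\frac1{J^{(m+1)}(\omega_1)}\le\frac\alpha z+\frac\theta{J^{(m)}(\omega_1)}\le\frac1{(1-\theta)z}.$$
This completes the induction. ∎
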